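\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\ep}{\texttt{$\epsilon$-ProVe}}
\newcommand{\Rp}{\mathcal{R}_{+}}
\newcommand{\Rm}{\mathcal{R}_{-}}
\title{A Short Proof of the Probabilistic Guarantees\\ for Enumerating Safe Regions in Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knowing where a Deep Neural Network (DNN) satisfies a safety property is more useful than knowing that it fails somewhere. The \ep{} algorithm of Marzari et al.\ finds the safe regions by sampling and bisection, and their main theorem gives it a coverage guarantee and a safety guarantee. We prove both in three short paragraphs, from a single event and without any external result. One correction is unavoidable: with the printed sample size $\log_R(1-\alpha^{1/m})$, the theorem is false, already for an affine network with two inputs. We obtain the same conclusions, with the same confidence, from $1+\log_R(1-\alpha^{1/(2m)})$ samples, and we show that neither the additive $1$ nor the factor $2$ can be lowered.
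\end{abstract}

\section{Introduction}

Deep Neural Networks (DNNs) are used in systems where mistakes are costly, yet a small change of input can alter their decisions \citep{szegedy}. Formal Verification (FV) decides whether some input in a given domain violates a safety property \citep{reluplex,liu}. Its counting version measures how much of the domain does so \citep{counting}. Neither says where the safe inputs lie.

\citet{eprove} call this last task \textit{AllDNN-Verification} and approximate it with \ep{}. The algorithm samples $n$ points in an area, classifies the area if the points agree, and bisects it otherwise. Their Theorem~4 states that, with confidence $\alpha$, the areas declared safe have a guaranteed total volume, and that at least a fraction $R$ of each of them is safe. It asks for
\begin{equation}\label{eq:printed}
n\ \ge\ \log_R\bigl(1-\alpha^{1/m}\bigr),
\end{equation}
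where $m$ bounds both the number of safe areas and the number of unsafe areas returned.

Their proof rests on the tolerance limits of \citet{wilks}. It passes through an auxiliary optimization problem, a proposition and a lemma on grid-aligned solutions, and two intermediate solutions. It then follows each small cube through the iterations, and it bounds the probabilities of the two guarantees separately. The closest later analysis, for a random forest variant \citep{rfprove}, keeps Wilks' result and the alignment lemma and adds a Chernoff bound. We know of no shorter proof in the literature, and of no earlier correction.

Our proof uses one event: no area receives a verdict that is true of less than a fraction $R$ of it. Both guarantees follow from this event deterministically, and its probability is bounded by counting the nodes of a binary tree.

The count also exposes an error. The original proof multiplies one confidence factor for each \emph{returned} area, but an area that was split also had a chance of being returned wrongly. As a result the theorem is false under \eqref{eq:printed}, and it cannot be proved verbatim. We keep the algorithm, the two conclusions and the confidence, and we correct the sample size.

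In summary, this paper contributes the following:
\begin{itemize}
\item A short, self-contained proof that the two guarantees hold simultaneously (Theorem~\ref{thm:main}).
\item A counterexample to the printed statement, and a proof that the constants in our correction are optimal (Proposition~\ref{prop:sharp}).
\item In the supplementary material, a proof that the coverage guarantee alone does hold under \eqref{eq:printed} (Proposition~\ref{prop:cov}).
\end{itemize}
The proof of Theorem~\ref{thm:main} uses neither proposition.

\section{Preliminaries}

This section fixes the notation and credits the ideas that we borrow.

\subsection{DNN-Verification and \#DNN-Verification}

An instance $\mathcal{T}=\langle\mathcal{N},\mathcal{P},\mathcal{Q}\rangle$ consists of a network, a condition on its input and a condition on its output. As in \citet{eprove}, we normalize it so that $\mathcal{P}$ describes $[0,1]^d$, the network has one output, and an input $x$ is \emph{safe} exactly when $\mathcal{N}(x)\ge0$. \textit{DNN-Verification} asks whether an unsafe input exists, and \textit{\#DNN-Verification} asks for the volume of the unsafe inputs.

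We write $|A|$ for the volume of $A$. For a family $\mathcal{R}$ of sets, $\#\mathcal{R}$ is the number of its members and $\|\mathcal{R}\|$ is the volume of their union. Sets of volume zero and events of probability zero are ignored throughout.

\subsection{Certification by Sampling}

If a set fills less than a fraction $R$ of an area, then $n$ independent uniform points all fall in it with probability less than $R^n$. This observation is standard in learning theory \citep{occam} and in randomized control \citep{tempo}, and it replaces tolerance limits in our proof. Dividing a confidence level multiplicatively among tests goes back to \citet{sidak}. Controlling the errors of tests arranged in a tree is a familiar problem in multiple testing \citep{goeman}.

Two geometric ideas come from \citet{eprove}: rounding a hyperrectangle inwards to a grid, and comparing $1-R$ with the volume of a grid cube. We prove both where they are used.

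\section{The \textit{AllDNN-Verification} Problem}

\begin{definition}[\textit{AllDNN-Verification}]\mbox{}

\textbf{Input}: An instance $\mathcal{T}$, normalized as above.

\textbf{Output}: The safe set $\Gamma=\{x\in[0,1]^d:\mathcal{N}(x)\ge0\}$.
\end{definition}

Even the counting problem is \#P-hard \citep{counting}, so one approximates $\Gamma$ by \emph{hyperrectangles}, that is, products of intervals. A hyperrectangle is \emph{$\gamma$-bounded} if all its sides have length at least $\gamma$. The \emph{safe fraction} of an area $A$ is $p_A=|A\cap\Gamma|/|A|$, and $A$ is \emph{mixed} if $0<p_A<1$.

\section{$\epsilon$-ProVe: an Elementary Analysis}

\subsection{Computation of Safe Regions}

The analysis of \citet{eprove} assumes that areas are halved, as in the iterative refinement of \citet{reluval}, until they become cubes of side $\epsilon$. Thus $\epsilon=2^{-L}$ for some integer $L\ge1$. We call the cubes of the $\epsilon$-grid \emph{cells}. Algorithm~\ref{alg} is \ep{} in recursive form. It starts from $A=[0,1]^d$, with empty families $\Rp$ and $\Rm$.

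\begin{algorithm}[h]
\caption{\ep{} \citep{eprove}: analysis of an area $A$}\label{alg}
\begin{algorithmic}[1]
\STATE draw $n$ fresh points of $A$, independently and uniformly
\IF{all of them are safe}
  \STATE give $A$ the verdict \emph{safe} and add it to $\Rp$
\ELSIF{all of them are unsafe}
  \STATE give $A$ the verdict \emph{unsafe} and add it to $\Rm$
\ELSIF{$A$ is a cell}
  \STATE drop $A$
\ELSE
  \STATE halve a side of $A$ longer than $\epsilon$ and analyze both halves
\ENDIF
\end{algorithmic}
\end{algorithm}

The side may be chosen by any rule that depends on the network, on $A$, on the samples drawn in $A$ and its ancestors, and on fresh random bits. The areas analyzed in a run form a binary tree. Its leaves are unions of cells, and they partition $[0,1]^d$.

\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:main}
Let $\alpha,R\in(0,1)$ with $R>1-\epsilon^d$. Suppose that $\Gamma$ has a partition into $k\epsilon$-bounded hyperrectangles, where $k\ge2$.\footnote{The original proof needs $k\ge3$. For $k=1$ the coverage bound is vacuous in odd dimension and can fail in even dimension. If $\Gamma=[\epsilon/2,3\epsilon/2]^2$, every area has safe fraction at most $1/4$, so the two guarantees are incompatible.} Let $m$ be a positive integer such that $\max\{\#\Rp,\#\Rm\}\le m$ in every run of \ep{}, and let
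\begin{equation}\label{eq:ours}
n\ \ge\ 1+\log_R\bigl(1-\alpha^{1/(2m)}\bigr).
\end{equation}
Then, with probability at least $\alpha$, both of the following hold:
\begin{enumerate}
\item (coverage) $\|\Rp\|\ge\left(\frac{k-2}{k}\right)^d|\Gamma|$;
\item (safety) $|r\setminus\Gamma|\le(1-R)\,|r|$ for every $r\in\Rp$.
\end{enumerate}
\end{theorem}

The value $m=\epsilon^{-d}$, suggested by \citet{eprove}, is always admissible. The correction is cheap. Since $1-\alpha^{1/m}\le2(1-\alpha^{1/(2m)})$, the bound \eqref{eq:ours} exceeds \eqref{eq:printed} by at most $1+\log_R\frac12$, whatever $m$ and $\alpha$ are. For $R=0.995$ this is less than $140$.

\begin{proof}
Call a verdict \emph{wrong} if it is true of less than a fraction $R$ of its area. Suppose first that no verdict is wrong. Safety then holds by definition. For coverage, take a cell $C\subseteq\Gamma$ and the leaf $A$ containing it. This leaf was not dropped, for then $A=C$ and its whole sample would be safe. It was not declared unsafe, for then $|A\cap\Gamma|\le(1-R)|A|<\epsilon^d=|C|$. Hence $\Rp$ covers every cell contained in $\Gamma$. Now round each hyperrectangle of the partition inwards to the grid. A side of length $\ell\ge k\epsilon$ loses at most $2\epsilon\le2\ell/k$, so the cells contained in $\Gamma$ have total volume at least $(1-2/k)^d|\Gamma|$.

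Only a mixed area can receive a wrong verdict, so we count the mixed areas. Let the tree of a run have $s$ entirely safe leaves, $u$ entirely unsafe leaves and $t$ mixed leaves. Redraw the samples at the leaves only, which does not affect the cuts above them. With positive probability all the mixed leaves are now declared safe, so $s+t\le m$. In the same way, $u+t\le m$. The tree has $s+u+t-1$ inner nodes, so at most $(s+u+t-1)+t<2m$ of its nodes are mixed.

Finally, when an area is analyzed, condition on the past and on the first point of its sample. Only the verdict that matches this point is still possible. If that verdict is wrong, each of the other $n-1$ points matches it with probability less than $R$. So the conditional probability of a wrong verdict is at most $R^{n-1}$. Multiplying over the mixed areas in the order in which they are analyzed, we find that no verdict is wrong with probability at least $(1-R^{n-1})^{2m}$. By \eqref{eq:ours}, this is at least $\alpha$.
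\end{proof}

For $m=\epsilon^{-d}$ the second paragraph can be skipped, because the whole tree has fewer than $2\epsilon^{-d}$ nodes.

The proof also shows what \eqref{eq:printed} does give. Safety needs only that no \emph{safe} verdict is wrong, and a wrong safe verdict has conditional probability at most $R^n$. Under \eqref{eq:printed}, safety therefore holds with probability at least $\alpha^2$. It holds with probability at least $\alpha$ if $m$ bounds the number of areas \emph{analyzed}.

\section{Evaluation of the Sample Size}

This section shows that the correction is necessary. For constants $b\ge0$ and $c>0$, consider the condition
\begin{equation}\label{eq:bc}
n\ \ge\ b+\log_R\bigl(1-\alpha^{1/(cm)}\bigr).
\end{equation}
The printed condition has $(b,c)=(0,1)$, and ours has $(b,c)=(1,2)$.

\begin{example}\label{ex}
Let $d=2$, $L\ge3$, $M=2^L=1/\epsilon$ and $0<p<1$. Take $\mathcal{N}(x)=\frac12+p\epsilon-x_1$, so that
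\[
\Gamma=[0,\tfrac12+p\epsilon]\times[0,1]
\]
and $k=M/2$. Halve the first coordinate until the width is $\epsilon$, and then halve the second.

The strip $S=[\frac12,\frac12+\epsilon]\times[0,1]$ has $L$ proper ancestors. Their safe fractions are $\frac12+p\epsilon$ and $p/2,p/4,\dots,p/2^{L-1}$. Splitting them produces, besides $S$, one entirely safe leaf and $L-1$ entirely unsafe leaves. The strip consists of $M$ cells, so $m=M+L-1$ is admissible. However, the full bisection tree of $S$ has $2M-1$ areas, and each has safe fraction $p$.
\end{example}

\begin{proposition}\label{prop:sharp}\mbox{}
\begin{enumerate}
\item Theorem~\ref{thm:main} holds with \eqref{eq:bc} in place of \eqref{eq:ours} if and only if $b\ge1$ and $c\ge2$. If $c<2$, the safety guarantee alone fails on some instance, for every $\alpha\in(0,1)$.
\item No choice of $b$ and $c$ allows $m$ to be checked only against the observed output. There are instances satisfying \eqref{eq:bc}, with $\alpha$ arbitrarily close to $1$, on which with probability above $1/3$ the run has $\max\{\#\Rp,\#\Rm\}\le m$ and violates safety.
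\end{enumerate}
\end{proposition}

\begin{proof}
In Example~\ref{ex}, fix $L$, $m$ and $\alpha$, and put $q=1-\alpha^{1/(cm)}$. For large $n$ set
\[
R=q^{1/(n-b)},\qquad p=(1-n^{-2})R .
\]
Then \eqref{eq:bc} holds with equality and $p<R$. As $n\to\infty$ we have $p,R\to1$ and $p^n\to q$. In particular, $R>1-\epsilon^2$ eventually.

Draw the samples of all areas in advance. With probability tending to $1$, every proper ancestor of $S$ is split and none of the $2M-1$ samples inside $S$ is entirely unsafe. On this event, safety holds if and only if none of these $2M-1$ samples is entirely safe. Therefore
\[
\Pr[\text{safety}]\ \longrightarrow\ (1-q)^{2M-1}=\alpha^{(2M-1)/(cm)} .
\]
Take $m=M+L-1$. If $c<2$, the exponent exceeds $1$ for large $L$, and the limit is less than $\alpha$.

If $b<1$, take instead $d=1$, $\epsilon=1/8$, $m=8$, $R=0.9$ and $\Gamma=[0,\frac12]$. For small $\alpha$, condition \eqref{eq:bc} allows $n=1$, and then the whole domain receives a verdict at once. A safe verdict violates safety and an unsafe verdict violates coverage. Conversely, if $b\ge1$ and $c\ge2$, then \eqref{eq:bc} implies \eqref{eq:ours}. This proves item~1.

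For item~2, return to Example~\ref{ex} with $m=L$ and $\alpha=(1-\frac1{2M-1})^{cL}$. Then $q=\frac1{2M-1}$, and $\alpha\to1$ as $L\to\infty$. For fixed $L$, the probability that exactly one of the $2M-1$ samples is entirely safe tends to $(1-q)^{2M-2}>1/e$ as $n\to\infty$. When this occurs together with the event above, the run returns two safe areas and $L-1$ unsafe areas, and it violates safety.
\end{proof}

For a numerical counterexample to the printed statement, take $\epsilon=1/8$, $m=10$, $\alpha=0.99$, $R=0.999$, $p=0.99899$ and $n=6900$ in Example~\ref{ex}. All its hypotheses hold, with $k=4$. Yet safety has probability $(1-p^n)^{15}\approx0.9860$, up to an error below $10^{-100}$.

\section{Discussion}

Both guarantees of \ep{} follow from the absence of wrong verdicts, and fewer than $2m$ areas can receive one. The proof never uses that the two parts of a cut have equal size, so it also covers unbalanced cuts along the grid.

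\citet{eprove} also suggest doubling a guess for $m$ until it bounds the observed output. Proposition~\ref{prop:sharp} shows that this check does not certify a run. A valid check counts iterations instead. By the last paragraph of the proof of Theorem~\ref{thm:main}, for any $m$ and under \eqref{eq:ours}, the first $2m$ iterations contain no wrong verdict with probability at least $\alpha$. In round $j=1,2,\dots$, use $m=2^j$ and confidence $1-2^{-j}(1-\alpha)$, a schedule familiar from \citet{angluin}. Accept the first run that ends within $2m$ iterations. By the union bound, its output has both guarantees with probability at least $\alpha$.

\appendix
\section{Supplementary Material}

\subsection{Coverage with the Printed Sample Size}

By Proposition~\ref{prop:sharp}, neither the joint statement nor the safety guarantee holds under \eqref{eq:printed}. For completeness, we prove that the remaining part does. Here we use that cuts produce equal halves.

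\begin{proposition}\label{prop:cov}
In Theorem~\ref{thm:main}, replace \eqref{eq:ours} by \eqref{eq:printed}. Then the coverage guarantee holds with probability at least $\alpha$.
\end{proposition}

\begin{proof}
Put $q=R^n$, so that $(1-q)^m\ge\alpha$. Call an area \emph{exposed} if it is mixed and contains a cell $C\subseteq\Gamma$. Let $E$ be the event that no exposed area is declared unsafe. On $E$, the family $\Rp$ covers every cell contained in $\Gamma$, and coverage follows by rounding as before.

Let $W$ be the product of $1-(1-p_A)^n$ over the exposed areas $A$ analyzed in the run. Each factor is the conditional probability that $A$ is not declared unsafe. Conditioning one iteration at a time therefore gives $\mathbb{E}[\mathbf{1}_E/W]=1$. So it suffices to show that $W\ge(1-q)^m$ in every run.

If the root is not exposed, no area is, and $W=1$. Otherwise the root has safe fraction at least $\epsilon^d>1-R$, so its factor is at least $1-q$. This settles the cases $n=1$ and $\epsilon^d=1/2$, in which no other exposed area is analyzed. In all other cases $n\ge2$ and $R>3/4$, so $2^{-n}\le\min\{q^2,q/2\}$.

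By the count of mixed nodes, the run has at most $2m-2$ exposed areas other than the root. Each has $1-p_A\le1-2\epsilon^d<R^2$, so its factor is at least $1-q^2$. If $p_A\ge1/2$, its factor is at least $1-2^{-n}$.

At most $m-1$ exposed areas have $p_A<1/2$. To see this, extend the tree by splitting each exposed leaf once. Since $n\ge2$, the result is again the tree of a possible run, so at most $m$ of its leaves have an unsafe part of positive volume. Both halves of an area with $p_A<1/2$ contain such a leaf. Such an area is thus a branching node of the subtree spanned by these leaves, and that subtree has at most $m-1$ branching nodes. Altogether,
\[
W\ \ge\ (1-q)\bigl[(1-q^2)(1-2^{-n})\bigr]^{m-1}\ \ge\ (1-q)^m ,
\]
where the last step uses $(1+q)(1-2^{-n})\ge(1+q)(1-q/2)\ge1$.
\end{proof}

\end{document}
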